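# Boundary-Seeking Dynamics and the Flatness Conjecture for Flooding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flooding holds the training loss at a positive level by descending when the batch loss is above that level and ascending when it is below. Ishida et al. (2020) conjectured that the parameters then perform a random walk at constant loss and drift into flat regions that generalize better. We settle the random-walk and flatness claims for smooth overparameterized models in the limit of small step size $\eta$, by splitting each step into a signed normal part and a tangential part. There is no random walk along the level set. Over $\eta^{-2}$ steps, the motion is projected gradient descent on the mean squared batch-gradient norm, plus a Lie-bracket term. The bracket term vanishes for full-batch training and for commuting models, where flooding therefore flattens. For every smaller batch size the flatness claim is false in general: on a three-parameter least-squares problem, flooding increases the gradient norm, the Hessian trace and the top Hessian eigenvalue by an arbitrary factor. A vanishing random dither of the flood level restores flattening for every smooth model. For diagonal linear networks, we also prove that plain flooding recovers a sparse signal.

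## I. Introduction

Overparameterized models can fit their training data in many ways, and what the optimizer does after fitting affects generalization. Flooding [1] keeps the optimizer moving by replacing the batch loss $L_B$ with $|L_B-b|+b$ for a fixed level $b>0$. Its authors conjectured that the parameters random-walk at constant loss and drift into a flat region with lower test error.

Existing theory approaches this conjecture in three ways. *Two-step expansions* [2], [3] show that an ascent step followed by a descent step on the same loss acts like gradient regularization. *Objective-based analyses* [1], [4] study estimation error or stationarity of the flooded objective, which do not distinguish between points of the level set. *Slow-dynamics analyses* [5]–[8] follow stochastic methods along a manifold of minimizers, but require a mean update that is smooth across that manifold. None of these determines where flooding goes.

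The difficulty is that, with mini-batches, the flooded objective is minimized when every example has loss exactly $b$. This set has codimension $n$, the update is discontinuous on it, and the iterates never settle. A correction for one batch disturbs the residuals of the others, so ascent and descent steps do not pair up.

We take our approach from the boundary-seeking policy gradient of Fan et al. [9]. That method regulates a constraint from both sides through its signed residual, and improves a separate objective through a tangential component. Flooding appears to contain only the first ingredient. We show that discretization supplies a tangential component, and we compute it. The contributions are:

1. We derive the motion along the level set for $\eta^{-2}$ steps, up to error $O(\eta\log^2(1/\eta))$. It has no diffusive part. The result covers independent batches, random reshuffling and cyclic passes.
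2. We prove that flooding flattens every smooth model under full-batch training, and construct a counterexample for every smaller batch size.
3. We show that a vanishing dither, which makes the mean normal step proportional to the residual as in [9], restores flattening for every smooth model and batch size.
4. We prove sparse recovery for plain flooding on diagonal linear networks.

## II. Related Work

**Analyses of flooding.** The closest result is by Karakida et al. [2]. They identify two full-batch steps that straddle the flood level with one finite-difference step on $\|\nabla L\|^2$; a related expansion appears in [3]. Holland and Nakatani [4] study stationarity and propose a softened update. Random flood levels were proposed on empirical grounds in [10], and example-dependent levels in [11]. We know of no earlier theorem that follows flooding while it travels a non-vanishing distance along the level set.

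**Drift along minimizers.** Label-noise SGD reduces the Hessian trace along a manifold of minimizers [5]–[7], and [8] extends this theory to Adam. Other noise covariances can sustain motion that no regularizer explains [6], [7]. Our counterexample uses a rotating normal frame, as does the "motor" example of [7]. There the noise is designed, whereas here flooding generates the circulation itself. The penalty we obtain also arises in backward error analysis of SGD [12].

**Tools from control and optimization.** It is classical that fast loops produce motion along Lie brackets [13], that dither linearizes a relay [14], and that corrector functions can remove oscillating terms [15]. Our residual estimate follows the pattern of [9] and of subgradient analyses for sharp problems [16].

## III. Preliminaries

Let $\ell_1,\dots,\ell_n:\mathbb R^p\to\mathbb R$ be $C^\infty$ losses with mean $L$, gradients $g_i$ and Hessians $H_i$. For $a\in\mathbb R^n$, write $g_a=\sum_i a_ig_i$ and $H_a=\sum_i a_iH_i$. Let $J$ have rows $g_i^\top$, and put $G=JJ^\top$. Define

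$$
\begin{aligned}
\delta(w)&=(\ell_i(w)-b)_{i\le n} &&\text{(signed residuals)},\\
\mathcal M&=\{w:\delta(w)=0,\ G(w)\succ0\} &&\text{(boundary)},\\
\Pi&=I-J^\top G^{-1}J &&\text{(tangential projector)}.
\end{aligned}
$$

A batch is a probability vector $c_t\in\mathbb R^n$, and its residual is $e_t=c_t^\top\delta(w_t)$. We study

$$
w_{t+1}=w_t-\eta s_t\,g_{c_t}(w_t),\qquad s_t=\operatorname{sign}(e_t-\rho\xi_t), \tag{1}
$$

where $\operatorname{sign}(0)=1$. The $\xi_t$ are uniform on $[-1,1]$ and independent of each other and of the batches. **Plain flooding** is the case $\rho=0$, and **dithered flooding** is the case $\rho>0$.

Throughout, $(c_t)$ is a concatenation of i.i.d. blocks of a fixed length $m$, and

$$
Q=\mathbb E\,\frac1m\sum_{k<m}c_kc_k^\top\succeq\mu I,\qquad \mu>0 .
$$

Independent uniform batches of size $B<n$, and random reshuffling when $B$ also divides $n$, satisfy this with

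$$
Q=\frac{(n-B)I+(B-1)\mathbf 1\mathbf 1^\top}{Bn(n-1)} .
$$

For cyclic passes over fixed batches, take the batch losses as the $\ell_i$. Full-batch training is the case of a single loss, $\ell_1=L$.

## IV. Boundary Equalization Principle

We first identify the set that flooding seeks. Up to a constant, its objective is $F(w)=\mathbb E\frac1m\sum_{k<m}|c_k^\top\delta(w)|$.

**Theorem IV.1 (Boundary Equalization).** *For all $w$, we have $\mu\|\delta(w)\|\le F(w)\le\|\delta(w)\|$. If $\mathcal M$ is non-empty, the minimizers of $F$ are exactly the points where every $\ell_i$ equals $b$.*

*Proof.* Since $\|c\|\le1$, we have $|c^\top\delta|\le\|\delta\|$, and hence $(c^\top\delta)^2\le\|\delta\|\,|c^\top\delta|$. Average both inequalities over the batches. ∎

The objective thus expresses no preference within $\mathcal M$. The preference of the dynamics involves

$$
R(w)=\tfrac14\operatorname{tr}\big(QG(w)\big),
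$$

which is one quarter of the mean squared norm of a batch gradient.

**Remark IV.2 (Meaning of flatness).** For a full batch, $R=\frac14\|\nabla L\|^2$. For batch size one, let $\ell_i=\psi(f_i)$, where $\psi$ is the squared loss of a prediction error or the logistic loss of a margin. Both $\psi'^2$ and $\psi''$ are constant on $\{\psi=b\}$. So on $\mathcal M$, the function $R$ is a positive multiple of the trace of the Gauss–Newton matrix $\frac1n\sum_i\psi''\nabla f_i\nabla f_i^\top$.

## V. Flooding as a Boundary-Seeking Method

### A. Step Decomposition

For $y\in\mathcal M$ and small $a\in\mathbb R^n$, set

$$
\Psi(y,a)=y+g_a(y)+\tfrac12H_a(y)g_a(y).
$$

The derivative of $\Psi$ at $(y,0)$ has inverse $E\mapsto(\Pi E,G^{-1}JE)$. Hence $\Psi$ gives smooth coordinates around any compact $\mathcal K\subset\mathcal M$. We call $y$ the tangential coordinate and $a$ the normal coordinate. In these coordinates,

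$$
\delta(\Psi(y,a))=G(y)a+O(\|a\|^2). \tag{2}
$$

Define the *twist* of two losses as the tangential part of the Lie bracket of their gradients:

$$
T_{ij}=\Pi\,(H_ig_j-H_jg_i).
$$

**Proposition V.1 (Tangential and normal parts of a step).** *Let $y\in\mathcal K$ and $w=\Psi(y,a)$, and let $r=\|a\|+\|v\|$ be small. Then $w+g_v(w)=\Psi(y',a')$, where*

$$
\begin{aligned}
a'&=a+v+O(\|v\|r),\\
y'&=y-\tfrac14\Pi\nabla(v^\top Gv)+\sum_{i<j}\tfrac12(v_ia_j-v_ja_i)\,T_{ij}+O(\|v\|r^2).
\end{aligned}\tag{3}
$$

*All coefficients are evaluated at $y$. Moreover, for any smooth symmetric matrix function $S$,*

$$
\tfrac12a'^\top S(y')a'-\tfrac12a^\top S(y)a=v^\top Sa+\tfrac12v^\top Sv+O(\|v\|r^2). \tag{4}
$$

*Proof.* Taylor expansion gives $g_v(w)=g_v+H_vg_a+O(\|v\|r^2)$. By the definition of $\Psi$,

$$
\Psi(y,a+v)-w=g_v+\tfrac12(H_vg_a+H_ag_v+H_vg_v).
$$

Therefore $w+g_v(w)=\Psi(y,a+v)+E$, where

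$$
E=\tfrac12(H_vg_a-H_ag_v)-\tfrac12H_vg_v+O(\|v\|r^2),\qquad \|E\|=O(\|v\|r).
$$

Applying $\Psi^{-1}$ gives $a'=a+v+O(\|E\|)$ and $y'=y+\Pi E+O(r\|E\|)$. Since $H_vg_v=\frac12\nabla(v^\top Gv)$, this is (3). Expanding the quadratic form and using $\|y'-y\|=O(\|v\|r)$ gives (4). ∎

For the iterates (1), write

$$
w_t=\Psi(y_t,a_t),\qquad v_t=-\eta s_tc_t,\qquad A_t^{ij}=\tfrac12(v_{t,i}a_{t,j}-v_{t,j}a_{t,i}).
$$

The first tangential term in (3) does not depend on $s_t$, so ascent and descent flatten equally and need not be paired. The second is weighted by $A^{ij}_t$, the signed area swept out by the normal coordinate.

A model is *twist-free* if all $T_{ij}$ vanish on $\mathcal M$. This is automatic for a single loss. For $\ell_i=\psi(f_i)$, we have $\Pi\nabla f_i=0$, so

$$
T_{ij}=\psi'(f_i)\psi'(f_j)\,\Pi(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i).
$$

The commuting parameterizations of [17], which include diagonal linear networks, are therefore twist-free.

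### B. The Dithered Update

Let $\bar s_t$ be the mean of $s_t$ over $\xi_t$. If $\rho>0$ and $|e_t|\le\rho$, then $\bar s_t=e_t/\rho$. The mean step is then $-(\eta/\rho)e_tg_{c_t}$, a normal correction proportional to the signed residual, as in [9]. Since $s_t^2=1$, the flattening term in (3) is unchanged. We will show that this proportionality cancels the areas.

### C. Implicit Lagrangian Interpretation

Without the area term, (3) averages to the *flattening flow*

$$
\dot{\bar y}=-\Pi\nabla R=-\nabla R+J^\top\lambda,\qquad \lambda=G^{-1}J\nabla R. \tag{5}
$$

Along this flow, every loss stays at $b$ and $\frac{d}{d\tau}R=-\|\Pi\nabla R\|^2$. For a single loss, (5) is the tangential direction of [9] with reward $-R$ and cost $L$. Flooding computes neither $\nabla R$ nor $\lambda$.

## VI. Theoretical Analysis

We now show that the iterates stay near the boundary, describe their motion along it, and decide when that motion is (5). The proofs are in the Appendix. Put

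$$
\Lambda=\log(1/\eta),\qquad \varepsilon=\Lambda(\rho+\eta\Lambda),\qquad \omega=\sqrt{\eta\varepsilon}.
$$

For plain flooding, $\omega=\eta\Lambda$ and $\varepsilon=\eta\Lambda^2$.

**Assumption 1 (Regular region).** A compact set $\mathcal K\subset\mathcal M$ and a horizon $\bar\tau>0$ are fixed. Let $t_*$ be the smaller of $\lfloor\bar\tau/\eta^2\rfloor$ and the first time that $y_t\notin\mathcal K$.

**Assumption 2 (Small dither).** The amplitude satisfies $0\le\rho\le\Lambda^{-2}$.

Constants may depend on the losses, $b$, the sampling law and all other fixed quantities, but not on $\eta$ or $\rho$. "With high probability" means with probability at least $1-\eta$, for all sufficiently small $\eta$.

**Theorem VI.1 (Boundary Convergence).** *Under Assumptions 1–2 there is $r_1>0$ with the following property. If $y_0\in\mathcal K$ and $\|a_0\|\le r_1$, then with high probability*

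$$
\|a_t\|\le C(\omega+\|a_0\|)\quad(t\le t_*),\qquad \|a_t\|\le C\omega\quad(C/\eta\le t\le t_*).
$$

The approach takes a negligible part of the horizon, so we start the clock after it.

**Assumption 3 (Start at the boundary).** For a fixed $C_0$ and a fixed $y^\circ$ in the interior of $\mathcal K$ relative to $\mathcal M$, we have $\|w_0-y^\circ\|\le C_0\omega$. We write $\bar y$ for the solution of (5) with $\bar y(0)=y^\circ$.

**Theorem VI.2 (Motion Along the Boundary).** *Under Assumptions 1–3, with high probability, for all $t\le t_*$,*

$$
y_t=y^\circ+\sum_{k<t}\Big[-\eta^2(\Pi\nabla R)(y_k)+\sum_{i<j}A_k^{ij}T_{ij}(y_k)\Big]+O(\varepsilon). \tag{6}
$$

*For plain flooding, in addition, for all $t\le t'\le t_*$,*

$$
\|w_{t'}-w_t\|+\sum_{k=t}^{t'-1}\sum_{i<j}|A_k^{ij}|\le C\big(\eta^2(t'-t)+\eta\Lambda^2\big). \tag{7}
$$

Inequality (7) rules out a random walk along the level set. In $1/\eta$ steps of size $\eta$, such a walk would travel a distance of order $\sqrt\eta$. Flooding travels $O(\eta\Lambda^2)$.

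**Theorem VI.3 (Flattening).** *Let Assumptions 1–3 hold, and let $\bar y$ stay in the interior of $\mathcal K$ on $[0,\bar\tau]$. With high probability:*

*(a) If the model is twist-free, and in particular for full-batch training,*

$$
\max_{t\le\bar\tau/\eta^2}\|w_t-\bar y(\eta^2t)\|\le C\varepsilon .
$$

*(b) For every model, if $\rho\ge\eta\Lambda^2$,*

$$
\max_{t\le\bar\tau/\eta^2}\|w_t-\bar y(\eta^2t)\|\le C\big(\rho\Lambda+\sqrt{\eta\Lambda/\rho}\big).
$$

The bound in (b) tends to zero throughout the allowed range. It is $O(\eta^{1/3}\Lambda)$ for $\rho=\eta^{1/3}$.

Without dither, the areas need not cancel. Consider two losses, of which one, indexed by $i_t\in\{1,2\}$, is used at step $t$. Write $A_t=A_t^{12}$, and define the frequency

$$
\phi=\frac1m\sum_{k<m}\Pr\big[(i_k,i_{k+1},i_{k+2})=(1,2,1)\big].
$$

**Theorem VI.4 (Persistent Circulation).** *Let Assumptions 1–3 hold with $\rho=0$ and $\phi>0$, and suppose $G_{11}\le\frac\phi4G_{12}$ on $\mathcal K$. With high probability,*

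$$
\sum_{k<t}A_k\le-\frac\phi4\eta^2t+C\eta\Lambda^2\qquad(t\le t_*). \tag{8}
$$

*If $T_{12}(y^\circ)\neq0$, then for each sufficiently small fixed $\tau>0$, with high probability,*

$$
\|w_{\lfloor\tau/\eta^2\rfloor}-\bar y(\tau)\|\ge\frac\phi5\,\tau\,\|T_{12}(y^\circ)\|.
$$

Within this class of models, any nonzero twist separates flooding from (5). Flooding even leaves a minimizer of $R$ at positive speed if the twist there is nonzero. The next result shows that this effect can overwhelm flattening.

**Theorem VI.5 (Failure of the Flatness Conjecture).** *Fix $b>0$ and $n>B\ge1$. Draw batches of size $B$ independently and uniformly, or, when $B$ divides $n$, by reshuffling or cyclically. There are smooth losses $\ell_i=\frac12f_i^2$ on $\mathbb R^3$, and a start $w_0$ with all $\ell_i(w_0)=b$, such that the following holds for every $M>1$.*

*With high probability, within $1/(b\eta^2)$ steps, plain flooding reaches a point where each of*

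$$
R,\qquad \|\nabla L\|^2,\qquad \operatorname{tr}\nabla^2L,\qquad \lambda_{\max}(\nabla^2L)
$$

*exceeds $M$ times its positive initial value. Until then, all losses stay within $C\eta\Lambda$ of $b$.*

**Remark VI.6 (Comparison with earlier results).** The identity of [2] describes one pair of full-batch steps with opposite signs. Theorem VI.3(a) covers $\eta^{-2}$ steps, assumes nothing about the signs, and identifies the projection $\Pi$. Theorem VI.5 shows that this picture does not extend to mini-batches. For a fixed dither amplitude and independent batches, (1) is locally SGD on the smooth loss $\delta^\top Q\delta/(2\rho)$, and the label-noise formula of [7] agrees with (5). Theorem VI.3(b) allows reshuffling and an amplitude within a logarithmic factor of the step size.

**Remark VI.7 (Scope of the theory).** The conjecture in [1] is informal. We have read it in the small-step limit, near points where the distinct examples have linearly independent gradients. Momentum, dropout and data augmentation are not covered, and the constants depend on the model. For plain flooding with twist, we bound the mean areas but give no closed form. Theorems VI.1–VI.4 never use positivity of $\ell_i$ or $b$, so they also describe single-example SGD on the absolute loss.

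## VII. Application to Sparse Regression

The conjecture also predicts better generalization. We verify this for the diagonal linear network, which was used for label noise in [7].

**Setup.** Let $w=(w^+,w^-)\in\mathbb R^{2d}$ and $\beta(w)=w^+\odot w^+-w^-\odot w^-$. Let $X\in\{\pm1\}^{n\times d}$ have rows $x_i^\top$, and set $\ell_i=\frac12\langle x_i,\beta-\beta^\star\rangle^2$. Writing $\mathcal I$ for the support of $\beta^\star$, assume

$$
XX^\top\succeq\tfrac d4I,\qquad \|h_{\mathcal I}\|_1\le\tfrac13\|h\|_1\quad\text{for all }h\in\ker X. \tag{9}
$$

These standard conditions hold for a random sign matrix, except with probability exponentially small in $n$, when $C|\mathcal I|\log d\le n\le d/C$ [18].

**Corollary VII.1 (Sparse recovery).** *Assume (9). Run plain flooding with batch size one from any $w_0\in\mathcal M$ with no zero coordinate. For every sufficiently large fixed $\tau$, with high probability,*

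$$
\|\beta(w_{\lfloor\tau/\eta^2\rfloor})-\beta^\star\|_1\le20\sqrt{nb}.
$$

The initial error can be arbitrarily large, because adding a vector of $\ker X$ to $\beta$ changes no training loss. Flooding removes this error while the training loss stays at $b$.

## VIII. Conclusion

Separating the normal and tangential parts of a flooding step gives its long-time motion. That motion consists of a flattening term and a circulation term, with no random walk. Circulation has no effect for full-batch training and twist-free models. For every smaller batch size, it can drive flooding into arbitrarily sharp regions. A vanishing dither of the flood level removes it, so dithered flooding has the flattening property that was conjectured for the plain method.

## References

[1] T. Ishida, I. Yamane, T. Sakai, G. Niu, M. Sugiyama. Do we need zero training loss after achieving zero training error? ICML, 2020. arXiv:2002.08709.

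[2] R. Karakida, T. Takase, T. Hayase, K. Osawa. Understanding gradient regularization in deep learning: efficient finite-difference computation and implicit bias. ICML, 2023. arXiv:2210.02720.

[3] Q. Liu et al. Flooding-X: improving BERT's resistance to adversarial attacks via loss-restricted fine-tuning. ACL, 2022.

[4] M. J. Holland, K. Nakatani. Soft ascent-descent as a stable and flexible alternative to flooding. arXiv:2310.10006.

[5] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[6] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[7] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[8] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. NeurIPS, 2025. arXiv:2511.02773.

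[9] C. Fan, J. Zhu, Y. Zhang, H. Wei. Boundary-seeking policy gradient for safe reinforcement learning. arXiv:2608.10204.

[10] Z. Cai et al. Jitter: random jittering loss function. arXiv:2106.13749.

[11] W. Bae et al. AdaFlood: adaptive flood regularization. arXiv:2311.02891.

[12] S. L. Smith, B. Dherin, D. G. T. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[13] H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. IEEE CDC, 1991.

[14] G. Zames, N. A. Shneydor. Dither in nonlinear systems. IEEE Trans. Automatic Control, 1976.

[15] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[16] D. Davis, D. Drusvyatskiy, K. J. MacPhee, C. Paquette. Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl., 2018.

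[17] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.

[18] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

## Appendix

### A. Concentration Estimates

Each estimate below holds simultaneously for all time intervals within the horizon, except with probability $O(\eta^2)$. This follows from the Azuma–Hoeffding inequality and a union bound over $O(\eta^{-4})$ intervals. We use the estimates $O(\Lambda)$ times in total.

**(C1)** Martingale differences bounded by $z$ have sum at most $Cz\sqrt{N\Lambda}$ in absolute value over any interval of length $N$.

**(C2)** There is an integer $W=O(\Lambda)$ such that any $W$ consecutive batches satisfy $\sum c_kc_k^\top\succeq\frac12\mu WI$. To see this, apply (C1) entrywise to the centered block sums.

**(C3)** For a function $h(c,w)$, put $\bar h(w)=\mathbb E\frac1m\sum_{k<m}h(c_k,w)$. Suppose $|h(c,w_k)|\le z$ and $|h(c,w_{k+1})-h(c,w_k)|\le z'$ for all $c$ and $k<t_*$. Then, for $t\le t'\le t_*$,

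$$
\Big|\sum_{k=t}^{t'-1}\big[h(c_k,w_k)-\bar h(w_k)\big]\Big|\le C\big(z\sqrt\Lambda/\eta+z'(t'-t)\big).
$$

To prove (C3), replace $w_k$ by the iterate at the start of its block, at a cost of at most $2mz'$ per step. The sums over blocks that start before $t_*$ are then martingale differences bounded by $2mz$, so (C1) applies. The two incomplete blocks contribute $O(z)$.

### B. Proof of Theorem VI.1

Let $V_t=\frac12a_t^\top G(y_t)a_t$. Temporarily stop the process also when $\|a_t\|$ exceeds a small constant. Before then, Proposition V.1 applies, and $V_t$, $\|a_t\|^2$ and $\|\delta(w_t)\|^2$ are comparable. Equations (2) and (4) give

$$
V_{t+1}-V_t=-\eta s_te_t+O(\eta^2+\eta\|a_t\|^2). \tag{10}
$$

We also have $\bar s_te_t\ge e_t^2/(\rho+|e_t|)$, with the convention $0/0=0$.

Fix a level $u\in[K\omega,u_0]$, where $K$ is a large constant and $u_0$ is a small one. Put $\theta=\eta u^2/(\rho+u)$. Since $u\ge K\eta\Lambda$ and $u^2\ge K^2\eta\Lambda\rho$,

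$$
\theta\ge\tfrac12K\eta^2\Lambda,\qquad W\theta\le W\eta u\le Cu^2/K. \tag{11}
$$

Consider an interval $[t,t')\subset[0,t_*)$ of length $N$ on which $u^2/4\le V_k\le2u^2$. We bound the three contributions to the sum of (10).

*Drift.* In $W$ steps, $\delta$ changes by at most $C\eta W\le Cu/K$. For large $K$, (C2) therefore gives $\sum e_k^2\ge Wu^2/C$ over any $W$ consecutive steps of the interval. Since $|e_k|\le Cu$, there is a constant $\alpha>0$, independent of $K$ and $u_0$, such that

$$
\sum\eta\bar s_ke_k\ge\alpha(N-W)\theta .
$$

*Fluctuation.* Conditionally on all batches, the variables $\eta(s_k-\bar s_k)e_k\mathbf 1\{k<t_*,\,V_k\le2u^2\}$ are martingale differences bounded by $C\eta u$. By (C1), their sum has absolute value at most

$$
C\eta u\sqrt{N\Lambda}\le u^2/4+C^2N\eta^2\Lambda .
$$

*Remainder.* By (11), the remainders total at most $CN\theta(1/K+\rho+u)$.

Taking $K$ large and then $u_0$ and $\eta$ small, we obtain

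$$
V_{t'}-V_t\le\tfrac12u^2-\tfrac12\alpha N\theta. \tag{12}
$$

Now suppose $V_{t_0}\le u^2$. While $V\le2u^2$, one step changes $V$ by at most $C\eta u\le u^2/4$. Every excursion above $u^2/4$ from time $t_0$ on therefore starts at a value at most $u^2$. By (12), it cannot exceed $2u^2$, and it lasts at most $Cu^2/\theta=C(\rho+u)/\eta$ steps.

Apply this to the $O(\Lambda)$ levels $u=2^jK\omega\le u_0$. Choose $r_1$ so that $V_0\le u_0^2/4$. The smallest level with $V_0\le u^2$ gives the first claim. It also shows that the temporary stop never occurs if $u_0$ is small. Descending through the levels takes at most $C(\rho\Lambda+u_0)/\eta\le C/\eta$ steps, which gives the second claim. ∎

Under Assumption 3, we henceforth also stop at the first violation of $\|a_t\|\le C\omega$. With high probability this leaves $t_*$ unchanged. Each remainder $O(\|v\|r^2)$ is then $O(\eta\omega^2)$, and these remainders sum to $O(\varepsilon)$. We repeatedly use $\eta\Lambda\le\omega$ and $\omega\Lambda\le\varepsilon$.

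### C. Proof of Theorem VI.2

Sum the second line of (3). Apply (C3) to each coordinate of $\frac{\eta^2}4\Pi\nabla(c^\top Gc)$, evaluated at the tangential coordinate of $w$. Its batch average is $\eta^2\Pi\nabla R$, and we may take $z=C\eta^2$ and $z'=C\eta^3$. The averaging error is $O(\eta\sqrt\Lambda)$, which proves (6).

Now let $\rho=0$ and $N=t'-t$. Then $s_ke_k=|e_k|$ and $\omega^2\le\eta$, so summing (10) gives

$$
\eta\sum_{k=t}^{t'-1}|e_k|\le C(\omega^2+N\eta^2).
$$

Apply (C3) to $h=\eta|c^\top\delta(w)|$, with $z=C\eta\omega$ and $z'=C\eta^2$. Theorem IV.1 gives $\bar h\ge\eta\mu\|\delta\|$, and hence

$$
\eta\sum_{k=t}^{t'-1}\|a_k\|\le C(N\eta^2+\varepsilon).
$$

Finally, $|A_k^{ij}|\le\eta\|a_k\|$, $\|y_{k+1}-y_k\|\le C(\eta^2+\eta\|a_k\|)$ and $\|w_k-y_k\|\le C\omega$. These bounds give (7). ∎

### D. Proof of Theorem VI.3

Suppose all partial sums of the area term in (6) are $O(\varepsilon')$, where $\varepsilon\le\varepsilon'\to0$. Since $\Pi\nabla R$ is Lipschitz on $\mathcal K$,

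$$
\|y_t-\bar y(\eta^2t)\|\le C\eta^2\sum_{k<t}\|y_k-\bar y(\eta^2k)\|+C\varepsilon'\qquad(t\le t_*).
$$

Grönwall's inequality bounds the left side by $C\varepsilon'$. Thus $y_t$ cannot leave $\mathcal K$ before the horizon. As $\|w_t-y_t\|\le C\omega$, the same bound holds for $w_t$. Part (a) follows with $\varepsilon'=\varepsilon$. For (b), it remains to bound the area term.

**A corrector.** Fix one coordinate of $\mathbb R^p$. That coordinate of $\sum_{i<j}A_t^{ij}T_{ij}$ equals $v_t^\top P(y_t)a_t$, where $P$ is a smooth antisymmetric matrix function.

The matrix $GQ$ is similar to a positive definite matrix. Hence the Lyapunov equation

$$
GQS+SQG=GQP+P^\top QG
$$

has a unique solution $S(y)$, which is symmetric and smooth in $y$. It satisfies

$$
a^\top GQ(P-S)a=0\ \text{ for all }a,\qquad \operatorname{tr}(QS)=0. \tag{13}
$$

The first identity restates the equation. For the second, multiply the equation by $G^{-1}$ and take traces. This gives $\operatorname{tr}(QS)=\operatorname{tr}(QP)$, which is zero because $P$ is antisymmetric.

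**Cancellation.** Put $U_t=\frac12a_t^\top S(y_t)a_t$. By (4),

$$
v_t^\top Pa_t=U_{t+1}-U_t-\eta s_tc_t^\top(P-S)a_t-\tfrac{\eta^2}2c_t^\top Sc_t+O(\eta\omega^2).
$$

Since $\rho\ge\eta\Lambda^2$, we have $\omega/\rho\le\sqrt{2\eta\Lambda/\rho}\to0$. So $|e_t|\le\rho$ for small $\eta$, and (2) gives $\bar s_t=a_t^\top Gc_t/\rho+O(\omega)$. Consequently,

$$
v_t^\top Pa_t=U_{t+1}-U_t-\eta(s_t-\bar s_t)c_t^\top(P-S)a_t-h(c_t,w_t)+O(\eta\omega^2),
$$

where

$$
h(c,w)=\frac\eta\rho\,a^\top Gcc^\top(P-S)a+\frac{\eta^2}2c^\top Sc .
$$

The differences of $U$ sum to $O(\omega^2)$. The martingale term sums to $O(\omega\sqrt\Lambda)$ by (C1). By (13), $\bar h=0$. We may apply (C3) with $z=C\eta^2\Lambda$ and $z'=C\eta^2\omega/\rho$, so the terms $h(c_t,w_t)$ sum to $O(\eta\Lambda^{3/2}+\omega/\rho)$.

We can therefore take $\varepsilon'=\varepsilon+\omega/\rho=O(\rho\Lambda+\sqrt{\eta\Lambda/\rho})$. ∎

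### E. Proof of Theorem VI.4

Let $\gamma=G_{11}/G_{12}$, so that $0<\gamma\le\phi/4\le1/4$ on $\mathcal K$. Define

$$
d_t=\gamma(y_t)a_{t,1}+a_{t,2},\qquad U_t=\tfrac12a_{t,1}a_{t,2}+\tfrac12\gamma(y_t)a_{t,1}^2 .
$$

Only one entry of $v_t$ is nonzero. Thus (4) gives

$$
A_t+U_{t+1}-U_t=v_{t,1}d_t+\tfrac\gamma2v_{t,1}^2+O(\eta\omega^2).
$$

By (2), $\delta_1(w_t)=G_{12}d_t+O(\omega^2)$. When $i_t=1$, the flooding rule gives $v_{t,1}\delta_1=-\eta|\delta_1|$. Summing, we get

$$
\sum_{k<t}A_k\le-\eta\sum_{k<t:\ i_k=1}|d_k|+\frac\phi8\eta^2t+C\varepsilon. \tag{14}
$$

Whenever $(i_k,i_{k+1},i_{k+2})=(1,2,1)$, equation (3) gives

$$
d_{k+2}-d_k=\gamma v_{k,1}+v_{k+1,2}+O(\eta\omega).
$$

Whatever the signs are, it follows that $|d_k|+|d_{k+2}|\ge\frac34\eta-C\eta\omega$.

The indicators of this pattern are independent along each residue class of $k$ modulo $3m$. By (C1), the pattern occurs at least $\phi t-C\sqrt\Lambda/\eta$ times within $[0,t)$. Each index is an endpoint of at most two occurrences. Hence

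$$
\eta\sum_{k<t:\ i_k=1}|d_k|\ge\frac{3\phi}8\eta^2t-C\varepsilon .
$$

Substituting into (14) proves (8).

For the last claim, let $t=\lfloor\tau/\eta^2\rfloor$. By (7), the iterates stay within $C(\tau+\varepsilon)$ of $y^\circ$, so $t\le t_*$ for small $\tau$. Also $\sum_{k<t}|A_k|\le C(\tau+\varepsilon)$. Freezing the coefficients of (5) and (6) at $y^\circ$ gives

$$
w_t-\bar y(\tau)=T_{12}(y^\circ)\sum_{k<t}A_k+O(\tau^2+\varepsilon).
$$

Now apply (8), taking first $\tau$ and then $\eta$ small. ∎

### F. Proof of Theorem VI.5

**Construction.** Say that a batch has type 2 if it contains example $n$, and type 1 otherwise. The type pattern $(1,2,1)$ has frequency $\phi>0$ under each of the three orders. For independent batches, $\phi=(1-B/n)^2B/n$. For the other two orders, each epoch has at least two batches, exactly one of which has type 2. With positive probability, that batch has the same position in three successive epochs, which produces the pattern.

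Put $D=4/\phi$. Write $w=(\vartheta,q)\in\mathbb R\times\mathbb R^2$, and let $\operatorname{Rot}(\cdot)$ denote planar rotation. Set $w_0=0$ and

$$
f_i(w)=\sqrt{2b}+e^{\vartheta}\big\langle\operatorname{Rot}(-D^2\vartheta)\,x_i,\ q\big\rangle .
$$

Take $x_1=\dots=x_{n-1}=(1,0)$. Choose $x_n$ so that the mean input of a type-2 batch is $(D,D)$. The two batch means are then $\tilde x_1=(1,0)$ and $\tilde x_2=(D,D)$.

There are only two distinct batch losses. We apply the preceding results to these two losses, which leaves $R$ unchanged.

**Geometry.** On the line $q=0$, the gradient of batch loss $j$ is $g_j=\sqrt{2b}\,(0,e^\vartheta\operatorname{Rot}(-D^2\vartheta)\tilde x_j)$. Therefore

$$
G=2be^{2\vartheta}\begin{pmatrix}1&D\\D&2D^2\end{pmatrix}.
$$

The line is thus a component of $\mathcal M$, and $G_{11}=\frac\phi4G_{12}$ on it. The $\vartheta$-component of $H_jg_k$ is

$$
\langle\partial_\vartheta g_j,g_k\rangle=2be^{2\vartheta}\big(\langle\tilde x_j,\tilde x_k\rangle-D^2\det(\tilde x_j,\tilde x_k)\big).
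$$

So the $\vartheta$-component of $T_{12}$ is $-4bD^3e^{2\vartheta}$.

On this line, $R$, $\|\nabla L\|^2$ and $\operatorname{tr}\nabla^2L$ are positive multiples of $e^{2\vartheta}$. For the trace, this uses that each $f_i$ has zero Laplacian at $q=0$. Also $\lambda_{\max}(\nabla^2L)\ge\frac13\operatorname{tr}\nabla^2L$. It therefore suffices to show that $\vartheta$ passes any fixed value $\vartheta_{\max}>0$.

**Dynamics.** Take $\mathcal K=[-1,\vartheta_{\max}]\times\{0\}$ and $\bar\tau=1/b$, and write $y_t=(\vartheta_t,0)$. By (3),

$$
e^{-2\vartheta_{t+1}}-e^{-2\vartheta_t}=2b\big(\eta^2\|\tilde x_{i_t}\|^2+4D^3A_t\big)+O(\eta\omega^2).
$$

We have $\|\tilde x_{i_t}\|^2\le2D^2$, and (8) gives $\sum_{k<t}A_k\le-\eta^2t/D+C\varepsilon$. Hence

$$
e^{-2\vartheta_t}\le1-4bD^2\eta^2t+C\varepsilon\qquad(t\le t_*).
$$

The right side is negative at the horizon, so $y_t$ must leave $\mathcal K$ earlier. The same inequality excludes $\vartheta_{t_*}<-1$. Thus $\vartheta_{t_*}>\vartheta_{\max}$. Up to this time, Theorem VI.1 keeps $w_t$ within $C\eta\Lambda$ of $y_t$, where every loss equals $b$. ∎

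### G. Proof of Corollary VII.1

The model is twist-free, so by Theorem VI.3(a) it suffices to study (5). We use the standard entropy argument for this parameterization.

Put $Z=[X,-X]$. On $\mathcal M$ we have $\|g_i\|^2=8b\|w\|^2$, so $R=2b\|w\|^2$. For some multiplier $\lambda(\tau)$, the flow reads

$$
\dot w=-4bw+w\odot Z^\top\lambda .
$$

Along it, $\|w\|$ is nonincreasing, and each product $w_j^+w_j^-$ equals its initial value times $e^{-8b\tau}$. On bounded time intervals, every coordinate therefore stays bounded and bounded away from zero. Since $X$ has full row rank, the flow stays in a compact subset of $\mathcal M$ on such intervals. It thus exists for all time.

Let $\nu=w\odot w$. Then $Z\nu=X\beta$ is constant along the flow. Set

$$
q=X^\top(XX^\top)^{-1}X\big(\beta(w_0)-\beta^\star\big).
$$

Because $\|X(\beta(w_0)-\beta^\star)\|=\sqrt{2bn}$, condition (9) gives $\|q\|_1\le\sqrt d\,\|q\|\le2\sqrt{2bn}$.

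Let $\nu^\circ\ge0$ consist of the positive and negative parts of $\beta^\star+q$, so that $Z\nu^\circ=Z\nu$. The function

$$
\mathcal D(\tau)=\sum_j\big[\nu^\circ_j\log(\nu^\circ_j/\nu_j)-\nu^\circ_j+\nu_j\big]
$$

is nonnegative and satisfies

$$
\dot{\mathcal D}=\langle\nu-\nu^\circ,\,-8b\mathbf 1+2Z^\top\lambda\rangle=-8b\big(\|\nu\|_1-\|\nu^\circ\|_1\big).
$$

Since $\|\nu\|_1=\|w\|^2$ is nonincreasing, integration gives

$$
\|\beta\|_1\le\|\nu\|_1\le\|\beta^\star\|_1+\|q\|_1+\frac{\mathcal D(0)}{8b\tau}.
$$

The vector $h=\beta-\beta^\star-q$ lies in $\ker X$. By (9),

$$
\|\beta^\star\|_1+\tfrac13\|h\|_1\le\|\beta^\star+h\|_1\le\|\beta\|_1+\|q\|_1 .
$$

Combining the last two displays,

$$
\|\beta-\beta^\star\|_1\le7\|q\|_1+\frac{3\mathcal D(0)}{8b\tau}\le14\sqrt{2bn}+\frac{3\mathcal D(0)}{8b\tau}.
$$

Since $14\sqrt2<20$, the claim follows by taking $\tau$ large and then $\eta$ small. ∎
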